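\documentclass[preprint,1p,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{example}[theorem]{Example}
\newproof{proof}{Proof}

\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\Merge}{\mathrm{Merge}}
\newcommand{\low}{\operatorname{low}}
\newcommand{\high}{\operatorname{high}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\ideal}[1]{{\downarrow}#1}

\begin{document}

\begin{frontmatter}

\title{A complexity dichotomy for the impact of\\ local congruences in variable selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In formal concept analysis, a selection of attributes partitions the concepts, and local congruences enlarge the parts until they are convex sublattices. We determine when the outcome can be computed efficiently from the context. Three clusterings containing the attribute reduction are considered: the least local congruence, the least one whose classes can be ordered compatibly with the concepts, and the least one that is induced by a modified context on the same objects. Let the concept lattices range over a class closed under sublattices and finite direct products. If all its members are distributive, the three clusterings coincide and the class of a concept is found in polynomial time. Otherwise, for each of the three, deciding whether two concepts are merged is PSPACE-complete. For the first two clusterings, and with no restriction on the lattice, deleting two attributes already gives PSPACE-completeness.
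\end{abstract}

\end{frontmatter}

\section{Introduction}

Selecting variables makes a dataset easier to handle, provided that one can tell which information has been given up. In Formal Concept Analysis (FCA)~\cite{GW}, the dataset is a formal context, the information is its concept lattice, and a selection is a set $D$ of attributes. The concepts that $D$ cannot distinguish form the classes of an equivalence relation $\rho_D$. These classes are closed under joins, but not always under meets~\cite{BMRS}.

Arag\'on, Medina and Ram\'irez-Poussa~\cite{AMRweak} proposed to replace $\rho_D$ by the least \emph{local congruence} $\delta_D$ containing it, that is, the least coarsening whose classes are convex sublattices. They studied the classes that need to be enlarged in~\cite{AMRident}. In~\cite{AMR} they asked how this step changes the context, so that the final result can be traced back to the data. They ordered the classes by their greatest elements, showed that the quotient need not be a lattice, and gave procedures that update the context when one concept is removed. Koyda and Stumme~\cite{KS} studied the same partitions under the name of interval relations, together with the cycles that prevent an order-preserving quotient map.

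The procedures in~\cite{AMR} start from a concept that is already known to be removed. Finding these concepts is easy if the whole lattice is available, but the lattice can be exponentially larger than the context. Ordinary congruences can be read from the arrow relations of the context~\cite{GW}. Hence, it is natural to ask for which data the impact of a local congruence can also be obtained from the context.

In this paper, we answer that question for three clusterings
$$
\delta_D\subseteq\alpha_D\subseteq\sigma_D .
$$
Here $\alpha_D$ is the least local congruence containing $\rho_D$ that has no cycle of classes, and $\sigma_D$ is the least one for which the greatest element of the class depends monotonically on the concept. The last condition gives the traceability sought in~\cite{AMR}: it holds exactly when the clustering is induced by a new context on the same objects. For $\theta\in\{\delta,\alpha,\sigma\}$, let $\Merge_\theta$ be the following problem: given a finite context, a set $D$ of attributes and two concepts, decide whether the concepts are related by $\theta_D$.

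\begin{theorem}\label{th:main}
Let $\mathcal V$ be a class of finite lattices closed under isomorphisms, sublattices and finite direct products. Consider only contexts whose concept lattice belongs to $\mathcal V$.
\begin{enumerate}[(i)]
\item If every member of $\mathcal V$ is distributive, then $\delta_D=\alpha_D=\sigma_D$, and the three problems $\Merge_\theta$ are solvable in polynomial time.
\item Otherwise, each of the three problems is $\PSPACE$-complete.
\end{enumerate}
\end{theorem}

The theorem covers the finite members of every lattice variety and quasivariety. In particular, neither modularity nor semidistributivity makes the problems easier. For unrestricted contexts, we also show that $\Merge_\delta$ and $\Merge_\alpha$ are $\PSPACE$-complete when exactly two attributes are deleted.

Some ingredients have relatives elsewhere. Semilattice congruences with interval classes appear in~\cite{Meet}, where their closure under intersection is noted. On a Boolean lattice they correspond to convex geometries~\cite{EJ}, and our algorithm for the distributive case extends the usual shelling of a convex geometry. One of our reductions uses the repeated merging of subcubes, a process familiar from bootstrap percolation~\cite{BB}.

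The remainder is arranged as follows. Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:upper} presents the three clusterings and the algorithms. Section~\ref{sec:lower} contains the hardness results, with one reduction for $\sigma_D$ and a different one for $\delta_D$ and $\alpha_D$. Section~\ref{sec:end} gives conclusions and open questions.

\section{Preliminaries}\label{sec:pre}

All contexts and lattices are finite. We recall what is needed from FCA, from lattice theory and complexity, and on local congruences.

\subsection{Formal concept analysis}

A context $(A,B,R)$ consists of attributes $A$, objects $B$ and a relation $R\subseteq A\times B$. For $X\subseteq B$ and $Y\subseteq A$, the set $X^\uparrow$ consists of the attributes common to $X$, and $Y^\downarrow$ of the objects having all attributes in $Y$. A concept is a pair $(X,Y)$ with $X^\uparrow=Y$ and $Y^\downarrow=X$. It is identified with its extent $X$. Ordered by inclusion, the concepts form a lattice $L$ with top $\top=B$. Every join-irreducible concept has the form $b^{\uparrow\downarrow}$ with $b\in B$.

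Conversely, take a join-dense subset of a lattice $L$ as objects and a meet-dense subset as attributes, and let an object have the attributes above it. The concept lattice of this context is isomorphic to $L$~\cite{GW}.

For $G\subseteq L$, write $x\mathrel{\rho_G}y$ if $x$ and $y$ lie below the same elements of $G$. The classes of $\rho_G$ are convex and closed under joins. The relation does not change if $\top$ or meets of elements of $G$ are added to $G$. A \emph{closure system} is a subset $K\subseteq L$ that contains $\top$ and is closed under meets. Its elements are the greatest elements of the classes of $\rho_K$.

For $D\subseteq A$, put $X^{\uparrow_D}=X^\uparrow\cap D$ and $c_D(X)=X^{\uparrow_D\downarrow}$. The extents of the reduced context form the closure system $K_D$ generated by $\{a^\downarrow\mid a\in D\}$. The relation induced by the attribute reduction is $\rho_D=\rho_{K_D}$, the kernel of $c_D$.

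\subsection{Lattice theory and complexity}

We write $\ideal k=\{x\mid x\le k\}$. The following facts are standard.

\begin{theorem}[\cite{DP}]\label{th:M3N5}
A lattice is non-distributive if and only if it has a sublattice isomorphic to the diamond $M_3$ or to the pentagon $N_5$. In a distributive lattice, a join-irreducible element below a join is below one of the joinands.
\end{theorem}

\begin{theorem}[\cite{SM}]\label{th:qbf}
Deciding the truth of a quantified Boolean formula $Q_1v_1\cdots Q_mv_m\,\psi$ is $\PSPACE$-complete when $\psi$ is in conjunctive normal form with three literals per clause.
\end{theorem}

By negation, the same holds for disjunctive normal form. We also use Savitch's algorithm~\cite{Sav}: given a test for arcs, reachability in a digraph whose vertices are strings of length $n$ can be decided with $O(n^2)$ additional space.

\subsection{Local congruences}

\begin{definition}[\cite{AMRweak}]
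An equivalence relation on a lattice is a \emph{local congruence} if all its classes are convex sublattices, that is, intervals.
\end{definition}

Local congruences are preserved by intersections and by inverse images under lattice homomorphisms. In particular, they restrict to sublattices, and there is a least local congruence $\delta_D$ containing $\rho_D$.

The greatest element of the class of $x$ under a local congruence $\theta$ is denoted by $x^\theta$. In~\cite{AMR}, classes are compared through these elements, and the class of the bottom concept is declared to be the least one.

\section{Three clusterings and their computation}\label{sec:upper}

We first define $\alpha_D$ and $\sigma_D$. Then we show that all three clusterings can be queried in polynomial space, and in polynomial time in the distributive case.

\subsection{Acyclic and monotone local congruences}

\begin{definition}
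An equivalence relation on $L$ is \emph{acyclic} if it is the kernel of an order-preserving map to a poset. Equivalently, there is no cycle of two or more distinct classes in which each class has an element below an element of the next. A local congruence $\theta$ is \emph{monotone} if $x\le y$ implies $x^\theta\le y^\theta$.
\end{definition}

\begin{proposition}\label{prop:monotone}
For a local congruence $\theta$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\theta$ is monotone;
\item $\theta=\rho_K$ for a closure system $K$;
\item $x\mathrel\theta y$ implies $(x\vee z)\mathrel\theta(y\vee z)$ for all $z$.
\end{enumerate}
\end{proposition}
\begin{proof}
Under (i), the map $x\mapsto x^\theta$ is a closure operator with kernel $\theta$, which gives (ii). Since $x\vee z\le k$ means $x\le k$ and $z\le k$, (ii) implies (iii). Under (iii), if $x\le y$ then $y=x\vee y$ is related to $x^\theta\vee y$, and so $x^\theta\le y^\theta$.\qed
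\end{proof}

Call $G\subseteq L$ \emph{robust} if $\rho_G$ is a local congruence, that is, if $x\mathrel{\rho_G}y$ implies $(x\wedge y)\mathrel{\rho_G}x$. Unions of robust sets are robust, because $\rho_{G\cup G'}=\rho_G\cap\rho_{G'}$. Hence $K_D$ has a greatest robust subset $K_D^*$, which is a closure system. For a closure system $K$, the inclusion $\rho_D\subseteq\rho_K$ is equivalent to $K\subseteq K_D$. Therefore
$$
\sigma_D=\rho_{K_D^*}
$$
is the least monotone local congruence containing $\rho_D$.

Acyclic relations are closed under intersection, so there is also a least acyclic local congruence $\alpha_D$ containing $\rho_D$. Monotone local congruences are acyclic, whence $\delta_D\subseteq\alpha_D\subseteq\sigma_D$.

With the ordering of~\cite{AMR}, the quotient $L/\sigma_D$ is isomorphic to $K_D^*$. It is therefore a lattice, and no completion is needed. It is the concept lattice of the context with objects $B$ whose attribute extents are the meet-irreducible elements of $K_D^*$. Each of these attributes is a conjunction of attributes of $D$.

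\begin{example}
Consider the context in Table~\ref{tab:ex} and $D=\{a_3,a_4,a_5\}$. Writing extents by the indices of their objects, the classes of $\rho_D$ are
$$
\{\varnothing\},\quad\{0,\,03\},\quad\{01,\,02,\,0123\},\quad\{034\},\quad\{B\}.
$$
Since $01\wedge 02=0$, the relation $\delta_D=\alpha_D$ unites the second and third classes. It is not monotone, because $03\le 034$ and $0123\not\le 034$. The relation $\sigma_D$ also unites the last two classes, and its context has the attributes $a_3$ and $a_5$.\qed
\end{example}

\begin{table}[h]
\centering
\begin{tabular}{l|ccccc}
\hline
$R$&$b_0$&$b_1$&$b_2$&$b_3$&$b_4$\\\hline
$a_1$&1&1&0&0&0\\
$a_2$&1&0&1&0&0\\
$a_3$&1&1&1&1&0\\
$a_4$&1&0&0&1&1\\
$a_5$&0&0&0&0&0\\\hline
\end{tabular}
\caption{A context for which $\delta_D\ne\sigma_D$.}\label{tab:ex}
\end{table}

\subsection{Arbitrary concept lattices}

For $k\in K_D$, let $K^*(k)$ be the greatest subset of $K_D\cap\ideal k$ that is robust in the lattice $\ideal k$. It is a closure system in $\ideal k$, and $K^*(\top)=K_D^*$. For $m\le k$, let $M(k,m)$ be the set of maximal elements of $\ideal k\setminus[m,k]$. Each $y\in M(k,m)$ lies below some $a^\downarrow\not\ge m$, and then $y=k\wedge a^\downarrow$ by maximality. Thus $M(k,m)$ can be computed in polynomial time.

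\begin{lemma}\label{lem:descent}
Let $k\in K_D$ and $x<k$. Then $x\in K^*(k)$ if and only if there is $m\le k$ such that $M=M(k,m)$ satisfies:
\begin{enumerate}[(i)]
\item $M\subseteq K_D$;
\item $y\wedge y'\in K^*(y)$ for all $y,y'\in M$;
\item $x\in K^*(y)$ for some $y\in M$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x\in K^*(k)$, and let $[m,k]$ be the class of $k$ under $\rho_{K^*(k)}$. Each $y\in M$ is the greatest element of its class, so $M\subseteq K^*(k)$. The set $K^*(k)\cap\ideal y$ is robust in $\ideal y$, and hence it is contained in $K^*(y)$. This gives (i) and (ii). It also gives (iii), because $x\notin[m,k]$.

Conversely, it suffices to show that $G=\bigcup_{y\in M}K^*(y)$ is robust in $\ideal k$. Let $u\mathrel{\rho_G}v$ and $u\wedge v\le g\in K^*(y')$ with $y'\in M$. We must prove $u\le g$. The elements $u,v$ are not both above $m$. So one of them, and therefore both, lie below some $y\in M$. Since $K^*(y)$ is robust and $u\wedge v\le y\wedge y'\in K^*(y)$, we obtain $u,v\le y'$. Now the robustness of $K^*(y')$ gives $u\le g$.\qed
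\end{proof}

\begin{theorem}\label{th:pspace}
The problems $\Merge_\delta$, $\Merge_\alpha$ and $\Merge_\sigma$ belong to $\PSPACE$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:descent} decides membership in $K_D^*$ by a recursion of depth at most $|B|$, with polynomial space at each level. To decide $\Merge_\sigma$, run through all concepts and look for an element of $K_D^*$ that is above exactly one of the two inputs.

For the other two problems, let the \emph{hull} of a set be the least interval containing it, and put $\theta_0=\rho_D$. Given $\theta_t$, form the digraph on $L$ with arcs between any two elements of the hull of a $\theta_t$-class. In the case of $\alpha_D$, add the arcs $x\to y$ for all $x\le y$. Let $\theta_{t+1}$ be the partition into strong components. By induction, $\theta_t$ is contained in $\delta_D$, respectively $\alpha_D$, and in the second case it is acyclic. Hence $\theta_t$ is the required relation once all its classes are intervals.

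Suppose that a class $E$ of $\theta_{t+1}$ is not an interval. If all the $\theta_t$-classes in $E$ were intervals, then $E$ would be a single $\theta_t$-class; in the second case this uses the acyclicity of $\theta_t$. So $E$ properly contains the hull of a $\theta_t$-class that is not an interval. By induction, the hull $[X,Y]$ of any $\theta_t$-class that is not an interval satisfies $|Y|-|X|\ge t$. Thus $|B|+1$ steps suffice.

Given a test for $\theta_t$, hulls are computed by enumerating concepts, and $\theta_{t+1}$ is tested by Savitch's algorithm. Each step adds polynomial space.\qed
\end{proof}

\subsection{Distributive concept lattices}

For an extent $Y$ and $b\in Y$, put $Y_b=\{g\in Y\mid b\notin g^{\uparrow\downarrow}\}$. An extent contained in $Y$ is contained in $Y_b$ exactly when it omits $b$.

\begin{algorithm}[h]
\caption{Greatest element of a class in the distributive case}\label{alg}
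\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{$(A,B,R)$, $D\subseteq A$, an extent $X$}
\Output{an extent $Y\supseteq X$}
$Y:=B$\;
\While{there is $b\in Y\setminus X$ with $c_D(Y_b)=Y_b$}{$Y:=Y_b$\;}
\Return{$Y$}
\end{algorithm}

\begin{theorem}\label{th:dist}
If $L$ is distributive, then $\delta_D=\alpha_D=\sigma_D$, and Algorithm~\ref{alg} returns $X^{\sigma_D}$ after at most $|B|$ iterations.
\end{theorem}
\begin{proof}
Each map $x\mapsto x\vee z$ is a lattice endomorphism that preserves $\rho_D$. The inverse image of $\delta_D$ under this map is a local congruence containing $\rho_D$, so it contains $\delta_D$. By Proposition~\ref{prop:monotone}, $\delta_D$ is monotone, and the three relations coincide.

The successive values of $Y$ form a strictly decreasing chain in $K_D$ above $X$. This chain is robust, because the extents below $Y$ and not below $Y_b$ form the interval $[b^{\uparrow\downarrow},Y]$. Hence the output $k$ belongs to $K_D^*$. Let $[m,k]$ be its class, and suppose that $X$ is not in it.

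Choose $y\in M(k,m)$ above $X$. It is the greatest element of its class, so $y\in K_D$. Choose a join-irreducible $j=b^{\uparrow\downarrow}\le m$ with $j\not\le y$. By distributivity, the join of all the elements of $\ideal k$ that are not above $j$ is not above $j$. By maximality, this join equals $y$. Thus $y=Y_b$ for $Y=k$, and $b\in Y\setminus X$. The algorithm would not have stopped, a contradiction.\qed
\end{proof}

Even in this case, the whole modified context can be too large to write down. This is the reason for formulating the problems as queries about concepts.

\begin{example}
Let $B$ consist of a vertex $s$, followed by $n$ layers of two vertices each, and join all pairs of vertices in consecutive layers, with $\{s\}$ as layer zero. Take as attribute extents the complements of vertices and of edges, so that $L=2^B$. Let $D$ consist of the complement of $\{s\}$ and the complements of the edges.

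By Theorem~\ref{th:dist}, the elements of $K_D^*$ other than $B$ are the complements of the connected sets containing $s$. A path with one vertex in each layer is not a union of smaller sets of this kind. Hence $K_D^*$ has at least $2^n$ meet-irreducible elements, and every context for it has at least $2^n$ attributes.\qed
\end{example}

\section{Impact in non-distributive concept lattices}\label{sec:lower}

By Theorem~\ref{th:M3N5}, it is enough to construct hard instances whose concept lattices are sublattices of powers of $M_3$, and others in powers of $N_5$. We treat both cases at once.

\subsection{Contexts for sublattices of powers}

Let $F=\{0,p,q,r,1\}$ be either $M_3$ with atoms $p,q,r$, or $N_5$ with $r<p$. In both cases $p\wedge q=0$, the element $q$ is incomparable with $p$ and $r$, and the following hold for $s,t\in F$:
\begin{itemize}
\item[(F1)] If $s,t\not\le r$ and $s\wedge t\le r$, then $\{s,t\}=\{p,q\}$.
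\item[(F2)] If $s,t\not\le q$ and $s\wedge t\le q$, then $\{s,t\}=\{p,r\}$.
\end{itemize}

Let $I$ be a set of coordinates, where coordinate $i$ ranges over $F_i=F$ or $F_i=\{r,1\}$. For a vector $x$, put
$$
\low(x)=\{i\in I\mid x_i\le r\},\qquad \high(x)=I\setminus\low(x).
$$
A \emph{constraint} $(j,i,s)$, with $j\ne i$ and $s\in F_i$, is the condition
$$
x_j\le r\quad\text{or}\quad x_i\ge s .
$$
Its solutions form the union of an ideal and a filter, which is a sublattice. Therefore any list of constraints defines a sublattice $L$ of $\prod_iF_i$ containing the top and the bottom of the product.

For $S\subseteq I$, let $\gen S$ be the greatest $x\in L$ with $S\subseteq\low(x)$. If $F_i=F$, let $\hat q_i$ be the greatest $x\in L$ with $x_i\le q$. Thus, for $x\in L$,
$$
x\le\gen S\iff S\subseteq\low(x),\qquad x\le\hat q_i\iff x_i\le q .
$$
We abbreviate $S\cup\{i\}$ to $S+i$, and $\gen{\{i\}}$ to $\gen i$.

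\begin{lemma}\label{lem:context}
Given the constraints and a list $G$ of elements of the form $\gen S$ or $\hat q_i\wedge\gen S$, one can construct in polynomial time a context with concept lattice $L$ and a set $D$ of attributes with $\rho_D=\rho_G$.
\end{lemma}
\begin{proof}
For each $i\in I$ and $s\in F_i$, take as an object the least $x\in L$ with $x_i\ge s$, and as an attribute the greatest $x\in L$ with $x_i\le s$. These sets are join-dense and meet-dense, respectively. Add the members of $G$ as further attributes, and let them form $D$.

To compute a least solution, start from the given lower bounds and, while some constraint $(j,l,t)$ fails, replace $x_l$ by $x_l\vee t$. For a greatest solution, start from the upper bounds and replace $x_j$ by $x_j\wedge r$ instead. Every replacement is forced, and each coordinate changes at most three times.\qed
\end{proof}

From now on, we specify $D$ directly as a list of elements of $L$.

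\subsection{The least monotone local congruence}

We will evaluate monotone circuits in which a gate may set some inputs to true before reading earlier gates. Such a \emph{circuit} has a set $Z$ of inputs and a linearly ordered set $T$ of gates. Each gate $i$ has a set $Z_i\subseteq Z$, a set $T_i$ of earlier gates, and a list of \emph{terms}, which are subsets of $Z\cup T_i$.

For $W\subseteq Z$, define $\overline W\subseteq Z\cup T$ by $\overline W\cap Z=W$ and, recursively on the gate $i$,
\begin{equation}\label{eq:gate}
i\in\overline W\iff\text{some term of $i$ is contained in }\overline{W\cup Z_i}.
\end{equation}
By induction on the gates, $W\subseteq W'$ implies $\overline W\subseteq\overline{W'}$.

\begin{lemma}\label{lem:circuit}
Deciding whether a given gate belongs to $\overline\varnothing$ is $\PSPACE$-hard.
\end{lemma}
\begin{proof}
Take $\Phi=Q_1v_1\cdots Q_mv_m\,\psi$ with $\psi$ in disjunctive normal form, and let $Z$ be the set of literals. The first gate $t_m$ has $Z_{t_m}=T_{t_m}=\varnothing$ and the terms of $\psi$. For $k=m,\dots,1$, add three gates. The gates $a_k$ and $b_k$ have the single term $\{t_k\}$, with
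$$
T_{a_k}=T_{b_k}=\{t_k\},\qquad Z_{a_k}=\{v_k\},\qquad Z_{b_k}=\{\neg v_k\}.
$$
The gate $t_{k-1}$ has $Z_{t_{k-1}}=\varnothing$ and $T_{t_{k-1}}=\{a_k,b_k\}$. Its terms are $\{a_k\}$ and $\{b_k\}$ if $Q_k=\exists$, and its only term is $\{a_k,b_k\}$ if $Q_k=\forall$.

If $W$ is an assignment of $v_1,\dots,v_k$, downward induction on $k$ shows that $t_k\in\overline W$ exactly when the remaining formula is true. Hence $t_0\in\overline\varnothing$ exactly when $\Phi$ is true.\qed
\end{proof}

Given a circuit, use one coordinate with range $F$ for each gate $i$. Use coordinates with range $\{r,1\}$ for the inputs, and one more, $u_i$, for each gate $i$. The constraints defining $L$ are
$$
(j,i,r)\ \text{ for }j\in Z_i\cup T_i,\qquad\text{and}\qquad (u_i,i,q),
$$
for all $i\in T$. The set $D$ consists of
$$
\gen j\ \ (j\in Z\cup T),\qquad \gen{S+u_i}\ \ (S\text{ a term of }i),\qquad \hat q_i\wedge\gen{u_i}\ \ (i\in T).
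$$
For every $P\subseteq I$, the vector $\gen P$ has the value $r$ on $P\cup\{u_i\mid i\in P\cap T\}$ and the value $1$ elsewhere.

The next two lemmas show that the true gates survive in $K_D^*$ and the false ones do not.

\begin{lemma}\label{lem:true}
If $i\in\overline W\cap T$, then $\gen{W+i}\in K_D^*$.
\end{lemma}
\begin{proof}
Let $G\subseteq K_D$ consist of the following elements, where $V$ ranges over the subsets of $Z$:
\begin{enumerate}[(a)]
\item $\gen z$ for $z\in Z$;
\item $\gen{V+i}$ for $i\in\overline V\cap T$;
\item $\gen{(V\cup S)+u_i}$, where $Z_i\subseteq V$ and $S\subseteq\overline V$ is a term of $i$;
\item $\hat q_i\wedge\gen{(V\cup S)+u_i}$, with $V$, $S$ and $i$ as in (c).
\end{enumerate}
It suffices to prove that $G$ is robust. Let $x\mathrel{\rho_G}y$. By (a), the vectors $x$, $y$ and $x\wedge y$ have the same set $U$ of low inputs. By (b),
\begin{equation}\label{eq:low}
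\low(x)\cap\overline U=\low(y)\cap\overline U .
\end{equation}

We claim that no gate $i\in\overline U$ has $\{x_i,y_i\}=\{p,q\}$. Suppose that $x_i=q$ and $y_i=p$. The constraints give $Z_i\cup T_i\subseteq\low(x)$ and $u_i\in\low(y)$. In particular $Z_i\subseteq U$, so $i$ has a term $S\subseteq\overline U$. Then $S\subseteq U\cup T_i\subseteq\low(x)$, and also $S\subseteq\low(y)$ by~\eqref{eq:low}. Thus $y$ lies below $\gen{(U\cup S)+u_i}\in G$, and so does $x$. Consequently, $x$ lies below the corresponding element of type (d), whereas $y$ does not. This contradiction proves the claim.

By the claim and (F1), both sides of~\eqref{eq:low} equal $\low(x\wedge y)\cap\overline U$. Now let $x\wedge y\le g\in G$. We show that $x\le g$. This is clear for type (a). For the other types, $V\subseteq U$ and hence $\overline V\subseteq\overline U$, which settles type (b).

For type (c), the set $V\cup S$ is low in both $x$ and $y$. The coordinate $u_i$ ranges over a chain, so it is low in one of them. Hence one of them is below $g$, and therefore both are.

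For type (d), both $x$ and $y$ are below the corresponding element of type (c). Moreover, $i\in\overline U$ by~\eqref{eq:gate}, so~\eqref{eq:low} excludes $\{x_i,y_i\}=\{p,r\}$. By (F2), $x_i\le q$ or $y_i\le q$. Again one of $x,y$ is below $g$, and therefore both are.\qed
\end{proof}

\begin{lemma}\label{lem:false}
If $i\in T\setminus\overline W$, then $\gen{W+i}\mathrel{\sigma_D}\gen W$.
\end{lemma}
\begin{proof}
We prove by induction on $i$, for all $W$ with $i\notin\overline W$, that
\begin{equation}\label{eq:false}
\gen{\overline W+i}\mathrel{\sigma_D}\gen{\overline W}.
\end{equation}
The lemma follows by joining both sides with $\gen{W+i}$, which is allowed by Proposition~\ref{prop:monotone}.

Put $P=\overline{W\cup Z_i}$ and $Q=P\cup T_i$, and let $E$ be the $\sigma_D$-class of $\gen P$. By~\eqref{eq:gate}, no term of $i$ is contained in $P$, and $i\notin Q$. No element of $D$ separates $\gen{P+u_i}$ from $\gen P$, so $\gen{P+u_i}\in E$. By induction, $\gen{P+t}\in E$ for every $t\in T_i\setminus P$. Since $E$ is closed under meets, it contains $\gen Q$ and $\gen{Q+u_i}$.

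Let $x$ be $\gen Q$ with coordinate $i$ changed to $q$, and let $y$ be $\gen{Q+u_i}$ with coordinate $i$ changed to $p$. Both satisfy the constraints, because $Z_i\cup T_i\subseteq Q$, the coordinate $u_i$ is low in $y$, and all coordinates other than $i$ are at least $r$.

These changes do not affect the low coordinates. Moreover, neither $x$ nor $y$ lies below $\hat q_i\wedge\gen{u_i}$, since $x_{u_i}=1$ and $y_i=p$. Hence $x\mathrel{\rho_D}\gen Q$ and $y\mathrel{\rho_D}\gen{Q+u_i}$, and so $x\wedge y\in E$. As $p\wedge q=0$, we have
$$
x\wedge y\le\gen{P+i}\le\gen P .
$$
By convexity, $\gen{P+i}\mathrel{\sigma_D}\gen P$. Finally, $\overline W\subseteq P$ and $i\notin P$, so joining both sides with $\gen{\overline W+i}$ gives~\eqref{eq:false}.\qed
\end{proof}

\begin{theorem}\label{th:sigma}
For $F=M_3$ and for $F=N_5$, the problem $\Merge_\sigma$ is $\PSPACE$-hard on contexts whose concept lattice is a sublattice of a power of $F$.
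\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:true} and~\ref{lem:false}, the concept $\gen i$ is related to $\top=\gen\varnothing$ exactly when $i\notin\overline\varnothing$. Apply Lemmas~\ref{lem:context} and~\ref{lem:circuit}, and the closure of $\PSPACE$ under complement.\qed
\end{proof}

\subsection{The least local congruence and the least acyclic one}

The previous reduction passes information upwards by taking joins. This is not available for $\delta_D$ or $\alpha_D$. We use instead the merging of overlapping intervals in a Boolean lattice.

A \emph{marking} of $2^I$ assigns to each $i\in I$ a set $N_i\subseteq I\setminus\{i\}$ and a list $\mathcal S_i$ of subsets of $I\setminus\{i\}$. We say that $i$ is \emph{marked at} $P\subseteq I$ if $P$ is disjoint from $N_i$ and meets every member of $\mathcal S_i$. A local congruence on $2^I$ \emph{respects} the marking if it relates $P\setminus\{i\}$ to $P+i$ whenever $i$ is marked at $P$.

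Given a marking, let $L\subseteq F^I$ be defined by the constraints $(j,i,r)$ for $i\in I$ and $j\in N_i$. Let $D$ consist of
$$
\gen i\ \ (i\in I),\qquad \hat q_i\wedge\gen S\ \ (i\in I,\ S\in\mathcal S_i).
$$
Let $\iota(P)$ be the vector with value $1$ on $P$ and $r$ elsewhere. Then $\iota$ embeds $2^I$ as a sublattice of $L$, and we restrict relations along $\iota$.

\begin{lemma}\label{lem:simulation}
The restriction of $\delta_D$ to $2^I$ respects the marking. Conversely, every acyclic local congruence $\Pi$ on $2^I$ that respects the marking is the restriction of an acyclic local congruence on $L$ containing $\rho_D$.
\end{lemma}
\begin{proof}
Let $i\in P$ be marked at $P$. Changing coordinate $i$ of $\iota(P)$ to $p$ or to $q$ gives elements of $L$, because $P\cap N_i=\varnothing$. Both are $\rho_D$-related to $\iota(P)$, because $P$ meets every member of $\mathcal S_i$. Their meet is below $\iota(P\setminus\{i\})$, so the first assertion follows by convexity.

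For the converse, define an order-preserving map $\tau$ on $F$ by
$$
\tau(0)=\tau(r)=0,\qquad\tau(q)=1,\qquad\tau(p)=\tau(1)=2 .
$$
Its fibers are intervals. Put $x\mathrel\theta y$ if $\high(x)$ and $\high(y)$ lie in the same class $[P_0,P_1]$ of $\Pi$, and $\tau(x_i)=\tau(y_i)$ for all $i\in P_0$. The restriction of $\theta$ is $\Pi$.

A class of $\theta$ is the intersection of $L$ with a product of intervals: a fiber of $\tau$ for $i\in P_0$, all of $F$ for $i\in P_1\setminus P_0$, and $[0,r]$ for $i\notin P_1$. Hence $\theta$ is a local congruence. Since $\high$ preserves the order, a cycle of $\theta$-classes lies over a single class of $\Pi$. Along the cycle, the values $\tau(x_i)$ for $i\in P_0$ do not decrease, so they are constant. Thus $\theta$ is acyclic.

Finally, let $x\mathrel{\rho_D}y$. Then $\high(x)=\high(y)=P$ for some $P$, with class $[P_0,P_1]$. If $x$ and $y$ were not $\theta$-related, then, up to symmetry, $x_i=q$ and $y_i\in\{p,1\}$ for some $i\in P_0$. The constraints give $P\cap N_i=\varnothing$. Also, $P$ meets each $S\in\mathcal S_i$, since otherwise $\hat q_i\wedge\gen S$ separates $x$ from $y$. So $i$ is marked at $P$, and $P\setminus\{i\}\in[P_0,P_1]$. This contradicts $i\in P_0$.\qed
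\end{proof}

\begin{lemma}\label{lem:cube}
From a quantified formula $\Phi$ as in Theorem~\ref{th:qbf}, one can construct in polynomial time a marking with these properties:
\begin{enumerate}[(i)]
\item if $\Phi$ is true, every local congruence respecting it has a single class;
\item if $\Phi$ is false, some acyclic local congruence respecting it has more than one class.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Construction.} Let $\Phi=Q_1v_1\cdots Q_mv_m\,\psi$. Take a two-element set $I_m$ and disjoint copies $H_k=\{1_k,2_k,3_k,4_k\}$ of $\{1,2,3,4\}$. Put $I_{k-1}=I_k\cup H_k$ and $I=I_0$. Subsets of $H_k$ are written as strings, such as $12$. The literal $v_k$ is \emph{on} at $P$ if $1_k,2_k\in P$, and $\neg v_k$ is on at $P$ if $3_k,4_k\in P$.

List the subsets of $I_m$ as $s^m_1,\dots,s^m_4$, in an order extending inclusion, and put $s^{k-1}_a=s^k_a\cup\{1_k,3_k\}$. For $a=1,\dots,4$, choose an edge $e_a$ of the cube $2^{H_k}$ in direction $a_k$, as follows:
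$$
\begin{array}{c|cccc}
 &e_1&e_2&e_3&e_4\\\hline
Q_k=\forall&\{2,12\}&\{1,12\}&\{4,34\}&\{3,34\}\\
Q_k=\exists&\{\varnothing,1\}&\{1,12\}&\{\varnothing,3\}&\{3,34\}
\end{array}
$$

Mark $a_k$ at $P$ if $P\cap I_k=s^k_a$ and $P\cap H_k\in e_a$. This prescribes some coordinates other than $a_k$, so it has the required form, with singletons in $\mathcal S_{a_k}$.

Mark both elements $i\in I_m$ at $P$ if every clause of $\psi$ has a literal that is on at $P$. Here $N_i=\varnothing$, and each clause contributes to $\mathcal S_i$ the at most eight sets obtained by choosing one of the two coordinates of each of its literals.

For $U\subseteq H_1\cup\dots\cup H_k$, the \emph{face over $U$} consists of the sets $P$ with $P\setminus I_k=U$. We identify it with $2^{I_k}$ and retain the marks of the coordinates in $I_k$. These marks depend only on the literals that are on at $U$, and they increase with that set of literals. Call $U$ an \emph{assignment} if $U\cap H_l\in\{12,34\}$ for all $l\le k$, and let $\Phi_U$ be the remaining quantified formula.

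We prove two statements for assignments $U$, by downward induction on $k$.
\begin{itemize}
\item[(T)] If $\Phi_U$ is true, every local congruence on the face that respects its marks has a single class.
\item[(N)] If $\Phi_U$ is false, there is an order-preserving map $\lambda\colon2^{I_k}\to\mathbb R$ whose fibers form a local congruence respecting the marks, and such that $\lambda^{-1}(a)=\{s^k_a\}$ for $a=1,\dots,4$.
\end{itemize}
The case $k=0$ is the lemma. For $k=m$, either all edges of the square are marked or none is, and both statements are clear.

Now let $U$ be an assignment of $v_1,\dots,v_{k-1}$. Write the points of its face as $(w,h)$, with $w\subseteq I_k$ and $h\subseteq H_k$, and abbreviate $s^k_a$ to $s_a$. The only marked edges in the directions of $H_k$ are the four edges $\{s_a\}\times e_a$.

\emph{Proof of (T).} Fix a local congruence respecting the marks. Call an interval $J\subseteq2^{H_k}$ \emph{full} if $2^{I_k}\times J$ lies in one class. If a full interval $J$ meets $e_a$, then the hull of $J\cup e_a$ is full. The hull of two intersecting full intervals is also full.

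If $Q_k=\forall$, then $\{12\}$ and $\{34\}$ are full by induction. The four edges make $[\varnothing,12]$ and $[\varnothing,34]$ full. These intervals intersect, and their hull is $2^{H_k}$. If $Q_k=\exists$, one of $\{12\}$ and $\{34\}$ is full. The four edges form a path from $12$ to $34$, so again $2^{H_k}$ is full.

\emph{Proof of (N).} All four edges lie in the down-set $Y=[\varnothing,12]\cup[\varnothing,34]$. We first construct an acyclic partition of $2^{I_k}\times Y$ into intervals that respects the marks.

Suppose that $Q_k=\exists$. Both extensions of $U$ are false, so induction gives maps $\lambda_1$ for $12$ and $\lambda_2$ for $34$. Over each $h\in\{1,2,12\}$, use the fibers of $\lambda_1$. Over each $h\in\{3,4,34\}$, use those of $\lambda_2$. Over $\varnothing$, use their common refinement. Every $(s_a,h)$ is now a singleton class. For each $a$, unite the two singletons in $\{s_a\}\times e_a$. The resulting classes are intervals, and all marks are respected.

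To check acyclicity, let $\mu(w,h)$ be $\lambda_1(w)$, $\lambda_2(w)$ or $\min\{\lambda_1(w),\lambda_2(w)\}$ in these three cases, respectively. This map preserves the order and is constant on classes. Therefore any cycle lies in one of its fibers.

For $a\in\{1,2,3,4\}$, the fiber of $a$ is $\{s_a\}\times Y$. Its only class with more than one element is convex, so it contains no cycle. In any other fiber, each class lies over a single $h$. Then $h$ is constant along a cycle, and the partition over a fixed $h$ is acyclic.

Suppose that $Q_k=\forall$. By symmetry, we may assume that the extension by $34$ is false, with map $\lambda_2$. Make $2^{I_k}\times[\varnothing,12]$ one class. Over $3$, $4$ and $34$, use the fibers of $\lambda_2$, and unite the singletons in $\{s_a\}\times e_a$ for $a=3,4$. Again all marks are respected. The large class is a down-set, so it lies on no cycle. On the other classes, the previous argument applies with $\mu(w,h)=\lambda_2(w)$.

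In both cases, complete the partition as follows. Over $h=13$, where neither $v_k$ nor $\neg v_k$ is on, use the fibers of $\lambda_2$. For every other $h\notin Y$, make $2^{I_k}\times\{h\}$ one class.

List first the classes over $Y$, in a linear order compatible with inclusion. Then list the others by increasing $|h|$, taking those over $13$ in the order of $\lambda_2$. The whole list is compatible with inclusion. The points $s^{k-1}_a=(s_a,13)$ are singleton classes and occur in the order $a=1,\dots,4$. Assigning suitable increasing real numbers to the list gives the required map $\lambda$.\qed
\end{proof}

\begin{theorem}\label{th:delta}
For $F=M_3$ and for $F=N_5$, the problems $\Merge_\delta$ and $\Merge_\alpha$ are $\PSPACE$-hard on contexts whose concept lattice is a sublattice of a power of $F$.
\end{theorem}
\begin{proof}
Take the marking of Lemma~\ref{lem:cube} and the context given by Lemma~\ref{lem:context}. If $\Phi$ is true, then $\delta_D$, and hence $\alpha_D$, relates $\iota(\varnothing)$ to $\iota(I)$, by Lemma~\ref{lem:simulation}. If $\Phi$ is false, the same lemma gives an acyclic local congruence containing $\rho_D$ that separates these concepts. Then $\alpha_D$ and $\delta_D$ separate them as well.\qed
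\end{proof}

This completes the proof of Theorem~\ref{th:main}. Part (i) is Theorem~\ref{th:dist}. In part (ii), the class $\mathcal V$ contains all sublattices of finite powers of $M_3$ or of $N_5$, so Theorems~\ref{th:pspace}, \ref{th:sigma} and~\ref{th:delta} apply.

\subsection{Deleting two attributes}

The preceding reductions delete many attributes. If the concept lattice is unrestricted, two are enough for $\delta_D$ and $\alpha_D$.

\begin{theorem}\label{th:two}
If $|A\setminus D|\le1$, then $\rho_D=\delta_D=\alpha_D=\sigma_D$. On arbitrary contexts with $|A\setminus D|=2$, the problems $\Merge_\delta$ and $\Merge_\alpha$ are $\PSPACE$-complete.
\end{theorem}
\begin{proof}
The case $D=A$ is trivial. If $A\setminus D=\{a\}$, every extent $X$ equals $c_D(X)$ or $c_D(X)\cap a^\downarrow$. The classes of $\rho_D$ are then chains, so $K_D$ is robust.

For the second assertion, take any context $(A,B,R)$ and $D\subseteq A$, with concept lattice $L$. We may assume that $D$ contains an attribute common to all objects. Form a new context with attributes $B\cup\{a',a''\}$ and objects
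$$
(A\times\{0,1,2\})\cup(D\times\{3\}).
$$
The object $(a,t)$ has the attributes in $a^\downarrow$. It also has $a'$ if $t\in\{1,3\}$, and $a''$ if $t\in\{2,3\}$. Ordered by inclusion, the intents of this context form the lattice
$$
\Lambda=\{(x,E)\mid x\in L,\ E\subseteq\{a',a''\},\text{ and }x\in K_D\text{ if }|E|=2\}.
$$
It is dual to the new concept lattice, which affects neither local congruences nor acyclicity. Deleting $a'$ and $a''$ induces the kernel of $\pi(x,E)=x$. Meets in $\Lambda$ are computed coordinatewise. So are joins, except that $c_D$ is applied to the first coordinate when the second becomes $\{a',a''\}$.

It follows that, for every local congruence $\theta\supseteq\rho_D$ on $L$, the inverse image of $\theta$ under $\pi$ is a local congruence on $\Lambda$. Conversely, a local congruence on $\Lambda$ containing $\ker\pi$ is the inverse image of its restriction $\theta$ to the sublattice $L\times\{\varnothing\}$. This restriction contains $\rho_D$, because
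$$
(x,\{a'\})\vee(x,\{a''\})=(c_D(x),\{a',a''\}).
$$
Both $\pi$ and $x\mapsto(x,\varnothing)$ preserve the order, so this correspondence preserves acyclicity in both directions. Hence $x$ and $y$ are merged in the original instance exactly when $(x,\varnothing)$ and $(y,\varnothing)$ are merged in the new one. Apply Theorems~\ref{th:pspace} and~\ref{th:delta}.\qed
\end{proof}

\section{Conclusions and future work}\label{sec:end}

Every attribute reduction has a least monotone local congruence containing it, and its quotient is the concept lattice of a context whose attributes are conjunctions of the selected ones. We have classified the complexity of this clustering, of the least local congruence and of the least acyclic one, over all classes of finite lattices closed under sublattices and finite products. The boundary is distributivity in all three cases.

For distributive lattices, the class of a concept is obtained by a greedy procedure on the context. For every other such class, no description of the clusters can be both built and queried in time polynomial in the size of the context, unless $\mathrm P=\PSPACE$.

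Some restrictions are not covered by these results. Our reductions select attributes that are conjunctions of other attributes, so the classification remains open when every attribute is required to be irreducible. We have not determined the complexity of $\Merge_\sigma$ for a fixed number of deleted attributes. Finally, it would be useful to know whether, in the distributive case, the modified context can be listed in time polynomial in the combined size of the input and the output.

\begin{thebibliography}{99}

\bibitem{AMRident} R.G. Arag\'on, J. Medina, E. Ram\'irez-Poussa, Identifying non-sublattice equivalence classes induced by an attribute reduction in FCA, Mathematics 9 (2021) 565.

\bibitem{AMRweak} R.G. Arag\'on, J. Medina, E. Ram\'irez-Poussa, Reducing concept lattices by means of a weaker notion of congruence, Fuzzy Sets and Systems 418 (2021) 153--169.

\bibitem{AMR} R.G. Arag\'on, J. Medina, E. Ram\'irez-Poussa, Impact of local congruences in variable selection from datasets, J. Comput. Appl. Math. 404 (2022) 113416.

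\bibitem{BB} J. Balogh, B. Bollob\'as, Bootstrap percolation on the hypercube, Probab. Theory Related Fields 134 (2006) 624--648.

\bibitem{BMRS} M.J. Ben\'itez-Caballero, J. Medina, E. Ram\'irez-Poussa, D. \'Sl\c{e}zak, A computational procedure for variable selection preserving different initial conditions, Int. J. Comput. Math. 97 (2020) 387--404.

\bibitem{DP} B.A. Davey, H.A. Priestley, Introduction to Lattices and Order, second edition, Cambridge University Press, 2002.

\bibitem{EJ} P.H. Edelman, R.E. Jamison, The theory of convex geometries, Geom. Dedicata 19 (1985) 247--270.

\bibitem{GW} B. Ganter, R. Wille, Formal Concept Analysis: Mathematical Foundations, Springer, 1999.

\bibitem{KS} M. Koyda, G. Stumme, Factorizing lattices by interval relations, arXiv:2212.10208, 2022.

\bibitem{Meet} Meet the congruences: Meet-congruences for combinatorialists, preprint, arXiv:2612.25321, 2026.

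\bibitem{Sav} W.J. Savitch, Relationships between nondeterministic and deterministic tape complexities, J. Comput. System Sci. 4 (1970) 177--192.

\bibitem{SM} L.J. Stockmeyer, A.R. Meyer, Word problems requiring exponential time, in: Proc. 5th ACM Symposium on Theory of Computing, 1973, pp. 1--9.

\end{thebibliography}

\end{document}
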